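\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\av}[1]{\langle #1\rangle_\tau}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\textsc{Logarithmic Regret in Adaptive Control of Fully Unknown Linear Quadratic Regulator Systems Using Hints About the Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive control of a linear-quadratic system with both transition matrices unknown requires regret of order $\sqrt T$. Logarithmic regret is known to be possible if an oracle gives hints about one of the matrices. We show that the hint giver need not know anything about the system. A weak hint about the next disturbance is enough, even though the controller does not know how hints are produced and competes with a controller that knows the system and uses the same hints. For one input and possibly adversarial hints of correlation $\gamma$, the minimax regret is $\min\{\gamma^{-4},\sqrt T\}$ up to logarithmic factors. For $m$ inputs, directional hints of unknown strength give regret $O(\log T)$. For symbols produced by an unknown smooth channel, we give an exact criterion separating $\log T$ from $\sqrt T$ at every system with an invertible state matrix. In particular, $m+1$ symbols are necessary and generically sufficient.
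\end{abstract}

\section{Introduction}
A linear-quadratic regulator (LQR) system has dynamics
\[
x_{t+1}=Ax_t+Bu_t+w_t,
\]
with state $x_t\in\real^n$, input $u_t\in\real^m$, i.i.d.\ Gaussian noise $w_t$, and a quadratic cost. When $A$ and $B$ are unknown, a controller is judged by its \emph{regret}, the cost it pays over $T$ steps in excess of a controller that knows them. Regret $\tilde O(\sqrt T)$ is achievable~\cite{AS,MTR}, and this order cannot be improved in general~\cite{SF}. The obstruction is that the optimal feedback $u=Kx$ reveals only $A+BK$. To learn $B$, the controller has to pay for probing.

In the positive direction, (poly)logarithmic regret is possible if $B$ is known, or if $A$ is known and $K$ has full row rank~\cite{CCK,JP}. More general structural knowledge is studied in~\cite{FTM,ZS,VZL}, and Liu~\cite{Liu1,Liu2} has classified the rates for known affinely parameterized families. Motivated by the hints of Dekel et al.~\cite{DFHJ}, Akbari, Gharesifard and Linder~\cite{AGL} obtain regret $O(\log^2T)$ with both matrices unknown. Their hints come from an oracle and locate $B$ (or $A$) with an error that decays like $1/t$. They leave open which other notions of hint permit logarithmic regret.

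These approaches require someone to know part of the plant. The hints of~\cite{DFHJ} are of a different kind: they are weakly correlated with the next move of the environment and never become accurate. Their counterpart in control is a rough forecast of $w_t$. The value of forecasts for a \emph{known} plant is studied in~\cite{Yu,Lin}. It is also known that a rich external signal, such as a reference, can supply excitation~\cite{KP,ZS2}. That argument does not apply to a forecast with unknown statistics. Such a forecast is correlated with the noise, so regression cannot separate the effect of $B$ from the part of the noise that was forecast.

\textbf{Contribution:} We show that hints about the noise remove the $\sqrt T$ barrier when $A$, $B$ and the rule producing the hints are all unknown.
\begin{enumerate}
\item For $m=1$, any hints with average correlation at least $\gamma$ with the relevant component of the noise give regret $O(\gamma^{-4}\log T+\log^2T)$. The hints may be adversarial, and $\gamma$ is unknown. A lower bound shows that the power $\gamma^{-4}$ is optimal (Section~\ref{sec:one}).
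\item For any $m$ and $B$ of rank $m$, i.i.d.\ directional hints of unknown strength give regret $O(\log T)$ (Theorem~\ref{thm:dir}).
\item For symbols drawn from an unknown smooth channel, the regret is $\Theta(\log T)$ unless a certain vector field preserves the Gaussian measure, in which case it is $\tilde\Theta(\sqrt T)$ (Theorem~\ref{thm:dich}). The smallest alphabet that works has $m+1$ symbols (Corollary~\ref{cor}).
\end{enumerate}
The idea is to identify $B$ without modelling the hints. A controller that profits from hints makes its input depend on $w_t$. A wrong value of $B$ then produces residuals with the wrong \emph{marginal distribution}, which can be detected at no cost.

The estimator is a method of moments with a continuum of moments, as in~\cite{CF}. The gains are tuned by an online Newton step~\cite{HAK} applied to advantages, as in~\cite{FS}. The quadratic sensitivity of this step to model error was observed in~\cite{Sim}. The lower bounds combine the plant perturbation of~\cite{SF} with a matching perturbation of the channel.

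As in~\cite{AGL,CCK}, the noise law is known. Remark~\ref{rem} shows that this assumption cannot simply be dropped. Our lower bounds assume that $A$ is invertible, and we do not track the dependence of constants on the system bounds. Adversarial hints for $m\ge2$ are left open.

\textbf{Mathematical Notation:} The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or Hilbert norm, and $\sigma_{\min}(J)=\min_{\|v\|=1}\|Jv\|$. The density of $\mathcal N(0,I_n)$ is $\varphi$. Time averages are written $\av{X_t}=\tau^{-1}\sum_{t\le\tau}X_t$. We write $a\lesssim b$ for $a\le Cb$. Unless stated otherwise, the constants $c,C,\kappa>0$ depend only on the known data listed in Section~\ref{sec:main}, and $T$ is assumed large.

\section{Background and Problem Statement}
\subsection{Linear Quadratic Regulator Control with Hints}
The system and its cost are
\[
x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_1=0,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,
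\]
where $w_t\sim\mathcal N(0,\sigma^2I_n)$ and $\sigma$ is known. After rescaling, $\sigma=1$. We write $\theta_*=(A_*\ B_*)$ and $z_t=(x_t^\top\ u_t^\top)^\top$.

Let $\F_t$ contain everything that happens before round $t$, including $x_t$. In round $t$, the noise $w_t$ is drawn independently of $\F_t$. A hint $h_t\in\real^k$ with $\|h_t\|\le1$ is then chosen as any randomized function of $\F_t$ and $w_t$. The controller sees $h_t$, but not $w_t$, and chooses $u_t$.

Let $P$ be the stabilizing solution of the algebraic Riccati equation, and put
\[
S=R+B_*^\top PB_*,\qquad F=-S^{-1}B_*^\top P,\qquad K_*=FA_*=:\mathrm{dare}(\theta_*),\qquad A_c=A_*+B_*K_*.
\]
Then $RK_*+B_*^\top PA_c=0$ and $P=Q+K_*^\top RK_*+A_c^\top PA_c$. Define
\[
\psi_t(a)=a^\top Sa+2a^\top B_*^\top Pw_t .
\]
Expanding squares gives
\[
c_t+x_{t+1}^\top Px_{t+1}-x_t^\top Px_t=\psi_t(u_t-K_*x_t)+2w_t^\top PA_cx_t+w_t^\top Pw_t .
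\]
Hence every policy of finite expected cost satisfies
\begin{equation}\label{eq:cost}
\E\sum_{t\le\tau}c_t=\tau\Tr P+\E\sum_{t\le\tau}\psi_t(u_t-K_*x_t)-\E\,x_{\tau+1}^\top Px_{\tau+1}.
\end{equation}
We also have
\begin{equation}\label{eq:grad}
Ru_t+B_*^\top Px_{t+1}=S(u_t-K_*x_t)+B_*^\top Pw_t .
\end{equation}
If the pairs $(w_t,h_t)$ are i.i.d., \eqref{eq:cost} shows that the optimal input is $K_*x_t+F\,\E[w_t|h_t]$.

\subsection{Adaptive Control}
Useful hints lower the optimal average cost, so the benchmark must be allowed to use them. Let $c_t^L$ be the cost of the policy $u_t=K_*x_t+Lh_t$ on the same noise and hint sequences. For a given $\ell>0$, the expected regret is
\[
\Reg_T=\E\sum_{t\le T}c_t-\min_{\|L\|\le\ell}\E\sum_{t\le T}c_t^L .
\]

\begin{definition}\label{def:stat}
Hints are \emph{stationary} if $(w_t,h_t)$ is independent of $\F_t$ with a fixed law, $\Sigma=\E[hh^\top]\succ0$, and $L_*=F\,\E[wh^\top]\Sigma^{-1}$ satisfies $\E[L_*h]=0$ and $\|L_*\|<\ell$.
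\end{definition}

The main example is a \emph{channel} $q=(q_1,\dots,q_k)$. Here $h_t$ is the $j$th coordinate vector with probability $q_j(w_t)$, and $\pi_j=\E q_j(w)>0$. The columns of $L_*$ are then
\[
f_j=F\,\E[w\,|\,\text{symbol }j],\qquad\text{and}\qquad \textstyle\sum_j\pi_jf_j=0 .
\]
For channels we always assume that $\ell>\|L_*\|$. The benchmark then attains the optimal average cost among \emph{all} causal controllers that know the plant and the channel.

\section{Main Result}\label{sec:main}
We present one algorithm, and analyze it for a single input in Section~\ref{sec:one} and for several inputs in Section~\ref{sec:many}. The assumptions on the plant are those of~\cite{AGL,CCK}. The matrices $Q,R$ are known, with eigenvalues in $[\alpha_0,\alpha_1]\subset(0,\infty)$. A bound $\|\theta_*\|\le\vartheta$ is known, as is a stabilizing gain $K_0$ with average cost at most $\nu$. These conditions define a compact set $\Theta$ of stabilizable plants. The known data are $n,m,k,Q,R,K_0,\vartheta,\nu,\ell$. The Riccati solution is smooth on the open set of stabilizable plants, so it is Lipschitz near $\Theta$.

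To compare residuals with the Gaussian law, define
\[
\Phi(w)=\Big(ww^\top-I_n,\ \ \xi\mapsto e^{\mathrm i\xi^\top w}-e^{-\|\xi\|^2/2}(1+\mathrm i\xi^\top w)\Big).
\]
The second component lies in $L^2(\varphi(\xi)d\xi)$, regarded as a real Hilbert space. We take $\Phi_t=\Phi$, except in Theorem~\ref{thm:dir}, where one component is added. In both cases,
\begin{equation}\label{eq:Phi}
\begin{gathered}
\E[\Phi_t(w_t)|\F_t]=0,\qquad \E[\Phi_t'(w_t)|\F_t]=0,\\
\|\Phi_t(w)\|\lesssim1+\|w\|^2,\qquad\|\Phi_t'(w)\|\lesssim1+\|w\|,\qquad\|\Phi_t''(w)\|\lesssim1 .
\end{gathered}
\end{equation}
Let $\eta_t$ be uniform on $\{\pm1\}^m$ and independent of $(\F_t,w_t,h_t)$. For a candidate plant $\theta$, put $\hat w_t=x_{t+1}-\theta z_t$ and
\[
M_\tau(\theta)=\Big(\av{\hat w_tx_t^\top},\ \av{\hat w_t\eta_t^\top},\ \av{\Phi_t(\hat w_t)}\Big).
\]
Finally, let $y_t=(x_t^\top\ h_t^\top)^\top$, $V_t=I+\sum_{j\le t}y_jy_j^\top$ and $\|N\|_V^2=\Tr(NVN^\top)$.

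\begin{algorithm}[ht]
\caption{\textbf{Online Adaptive Control with Hints About the Noise}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K_0$, $\ell$, horizon $T$, constants $\delta_0,C_0,C_1,C_2$
\STATE set $\tau_i=2^{i-1}\lceil C_0\log T\rceil$ and $r_i=((\log T)/\tau_i)^{1/4}$
\STATE play $u_t=K_0x_t+\eta_t$ for $t\le\tau_1$, and let $\theta_1$ be a least squares estimate of $\theta_*$
\STATE set $\hat K=\mathrm{dare}(\theta_1)$, $N_{\tau_1+1}=(\hat K\ \,0)$, $s=0$, $\mathcal K=\{(K\ L):\|K-\hat K\|\le\delta_0,\ \|L\|\le\ell\}$
\FOR{each $i=1,2,\dots$ with $\tau_i<T$}
\IF{$i\ge2$ and $\hat\lambda_i:=\sigma_{\min}(M'_{\tau_i}(\theta_{i-1}))\ge C_1r_i$}
\STATE \emph{accept}: $\theta_i=\theta_{i-1}+\argmin_\Delta\|M_{\tau_i}(\theta_{i-1})+M'_{\tau_i}(\theta_{i-1})\Delta\|$ and $s=0$
\ELSIF{$i\ge2$}
\STATE \emph{reject}: $\theta_i=\theta_{i-1}$ and $s=C_2r_i$
\ENDIF
\STATE let $P_i$ be the Riccati solution for $\theta_i=(A_i\ B_i)$
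\FOR{each $t=\tau_i+1,\dots,\min\{\tau_{i+1},T\}$}
\STATE play $u_t=N_ty_t+s\eta_t$ and set $g_t=Ru_t+B_i^\top P_ix_{t+1}$
\STATE let $N_{t+1}$ be the $\|\cdot\|_{V_t}$-projection of $N_t-\frac2{\alpha_0}g_ty_t^\top V_t^{-1}$ onto $\mathcal K$
\ENDFOR
\ENDFOR
\end{algorithmic}
If $\|x_t\|>T$, $\|\hat K\|>T$, or some $\theta_i$ is not stabilizable, abort and play $u_t=K_0x_t$ from then on.
\end{algorithm}

The four constants are chosen below and depend only on the known data. The inner products in Lines 5 and 6 are explicit Gaussian integrals. Thus the algorithm needs only linear algebra, Riccati equations and convex projections. Its input always has the form $u_t=K_tx_t+L_th_t+s_t\eta_t$, with $\F_t$-measurable $K_t,L_t,s_t$.

\section{Hints for a Single Input}\label{sec:one}
When $m=1$, the function $\psi_t$ depends on the noise only through the scalar $B_*^\top Pw_t$.

\begin{definition}
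Let $m=1$ and $0<\gamma\le1$. Hints are \emph{$\gamma$-correlated} if there is a fixed unit vector $v$ such that, almost surely,
\[
\frac1\tau\sum_{t\le\tau}\E\big[(v^\top h_t)(B_*^\top Pw_t)\,\big|\,\F_t\big]\ge\gamma\qquad\text{for all }\log T\le\tau\le T .
\]
\end{definition}
Neither $v$ nor $\gamma$ is known to the controller. Individual hints may be biased or misleading.

\begin{theorem}\label{thm:one}
For any $m$ and any hints, Algorithm~\ref{alg} has $\Reg_T\lesssim\sqrt{T\log T}$. If $m=1$ and the hints are $\gamma$-correlated, then also
\[
\Reg_T\lesssim\gamma^{-4}\log T+\log^2T .
\]
\end{theorem}

\begin{theorem}\label{thm:low}
Let $m=1$ and $k=2$. Let $\theta_*$ be interior to $\Theta$, with $A_*$ invertible and $B_*\ne0$. There are $c,C,\gamma_0,T_0>0$, depending also on $\theta_*$, such that the following holds for $\gamma\le\gamma_0$ and $T\ge T_0$. Every policy has
\[
\Reg_T\ge c\min\{\gamma^{-4},\sqrt T\}-C
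\]
for some plant within $CT^{-1/4}$ of $\theta_*$ and some channel with $\gamma$-correlated hints.
\end{theorem}

Up to logarithms, hints therefore improve on $\sqrt T$ exactly when $\gamma\gg T^{-1/8}$. Theorem~\ref{thm:low} is proved in Section~\ref{sec:low}.

The proof of Theorem~\ref{thm:one} proceeds as follows. Lemma~\ref{lem:state} bounds the states on an event of high probability. Lemmas~\ref{lem:est} and~\ref{lem:D} bound the estimation error in terms of an excitation level. Lemma~\ref{lem:ons} bounds the regret in terms of that error. These lemmas hold for every $m$. We then show that, for $m=1$, profiting from the hints forces excitation.

Put $\epsilon_\tau=\sqrt{(\log T)/\tau}$ and $e_i=\|\theta_i-\theta_*\|$. We call a sum a \emph{martingale term} when we bound it by Lemma~\ref{lem:conc} in Appendix~A. A fixed finite number of such terms occur. Let $\Ev$ be the event that all their bounds hold and that, for $\tau_1\le\tau\le T$,
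\begin{equation}\label{eq:noise}
\sum_{t\le\tau}\|w_t\|^2\lesssim\tau,\qquad\sum_{t\le\tau}\|w_t\|^4\lesssim\tau+\log^2T,\qquad\max_{t\le T}\|w_t\|^2\lesssim\log T .
\end{equation}
The $2$-, $4$- and $\infty$-norms of $(\|w_t\|)_{t\le\tau}$ are $1$-Lipschitz functions of a standard Gaussian vector. Gaussian concentration and a union bound therefore give $\mathbb P(\Ev^c)\lesssim T^{-10}$.

We choose $C_0$ last, so large that $\epsilon_{\tau_1}$ is small and $C_2r_1\le1$. The implied constants in Lemma~\ref{lem:state} and in \eqref{eq:jac} then do not depend on $C_0,C_1,C_2$.

\begin{lemma}\label{lem:state}
Let $X_t=1+\|z_t\|+\|w_t\|$ and $\zeta_t=w_t\mathbf 1\{\|w_t\|>2n\vartheta\ell\}$, with $\zeta_0=0$. For small $\delta_0$ and large $C_0$, the following hold on $\Ev$ for $\tau_1\le\tau\le T$.
\begin{enumerate}
\item The bounds \eqref{eq:noise} hold with $X_t$ in place of $\|w_t\|$, and each martingale term is $O(\tau\epsilon_\tau)$.
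\item $\|v^\top\av{x_t\zeta_{t-1}^\top}\|\gtrsim\|v\|$ for all $v$, and $\av{x_tx_t^\top}\succeq cI$.
\item $e_1\le r_1/2$ and $\|\hat K-K_*\|\le\delta_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cost matrices of $K_0$ and $K_*$ lie between $\alpha_0I$ and $\nu I$. Each of the two closed loops contracts the norm defined by its cost matrix by the factor $\sqrt{1-\alpha_0/\nu}$. Choose $\delta_0$ so that all matrices $A_*+B_*K$ with $\|K-K_*\|\le2\delta_0$ contract the $P$-norm, uniformly over $\Theta$. Since $\|L_th_t+s_t\eta_t\|\lesssim1$, there is a constant $\rho<1$ with
\[
\|x_{t+1}\|\lesssim\sum_{j\le t}\rho^{t-j}(1+\|w_j\|).
\]
This holds during the warm-up, and for all $t$ once statement 3 holds. Young's convolution inequality gives the bounds on $X_t$. In each use of Lemma~\ref{lem:conc} we have $b_t\lesssim X_t+\|\zeta_{t-1}\|$, so statement 1 follows.

Next write $x_{t+1}=w_t+B_*L_th_t+\big((A_*+B_*K_t)x_t+s_tB_*\eta_t\big)$. Multiplied by $\zeta_t^\top$, the last bracket gives a martingale term. So do the centered versions of $w_t\zeta_t^\top$ and $\|\zeta_t\|$. By symmetry, $\E[w\zeta^\top]$ is a multiple of $I$, and the multiple is at least $2\vartheta\ell\,\E\|\zeta\|$. As $\|B_*L_th_t\|\le\vartheta\ell$, we obtain
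\[
\|v^\top\av{x_t\zeta_{t-1}^\top}\|\ge\big(\vartheta\ell\,\E\|\zeta\|-C\epsilon_\tau\big)\|v\| .
\]
Statement 2 follows by the Cauchy--Schwarz inequality.

At $\tau=\tau_1$ we also have $\av{x_t\eta_t^\top}=O(\epsilon_\tau)$, $\av{\eta_t\eta_t^\top}=I+O(\epsilon_\tau)$ and $\av{w_tz_t^\top}=O(\epsilon_\tau)$, by martingale terms. Hence $\av{z_tz_t^\top}\succeq cI$ and $e_1\lesssim\epsilon_{\tau_1}=r_1^2$. This proves statement 3, and thus statements 1 and 2 for all $\tau$.
\end{proof}

Define the deviation from optimal feedback, without probing, and the excitation it creates:
\[
a_t=u_t-K_*x_t-s_t\eta_t,\qquad\lambda_\tau=\min_{\Delta\in\real^{n\times m},\ \|\Delta\|=1}\big\|\av{\Phi_t'(w_t)\Delta a_t}\big\| .
\]

\begin{lemma}\label{lem:est}
For suitable $C_1,C_2$, the algorithm does not abort on $\Ev$, and $e_i\le r_i$ for all $i$. Moreover, for $i\ge2$ and $\tau=\tau_i$,
\begin{equation}\label{eq:jac}
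\hat\lambda_i\ge\kappa^{-1}\max\{\av{s_t},\lambda_\tau\}-\kappa r_i ,
\end{equation}
and if step $i$ is accepted, then
\begin{equation}\label{eq:rec}
e_i\le\|M_{\tau}(\theta_*)\|/\hat\lambda_i+e_{i-1}/4 .
\end{equation}
\end{lemma}
\begin{proof}
Count step 1 as accepted. We prove in addition, by induction, that accepted steps have $e_i\le r_i/2$ and that no two consecutive steps are rejected. Note that $r_{i-1}=2^{1/4}r_i$ and $\epsilon_\tau=r_i^2$.

Let $J=-M'_\tau(\theta_*)$ and $\Delta=(\Delta_A\ \Delta_B)$. The first block of $J\Delta$ is $\Delta_A\av{x_tx_t^\top}+\Delta_B\av{u_tx_t^\top}$, so Lemma~\ref{lem:state} gives $\|\Delta\|\lesssim\|J\Delta\|+\|\Delta_B\|$. The other two blocks are
\begin{align*}
\av{\Delta z_t\eta_t^\top}&=\av{s_t}\Delta_B+O(\epsilon_\tau\|\Delta\|),\\
\av{\Phi_t'(w_t)\Delta z_t}&=\av{\Phi_t'(w_t)\Delta_Ba_t}+O(\epsilon_\tau\|\Delta\|).
\end{align*}
The first error comes from the martingale terms with increments $x_t\eta_t^\top$ and $u_t\eta_t^\top-s_tI$. The second comes from those with increments $\Phi_t'(w_t)\otimes x_t$ and $\Phi_t'(w_t)\otimes s_t\eta_t$, which are centered by \eqref{eq:Phi}. Since $\max\{\av{s_t},\lambda_\tau\}\lesssim1$, we conclude that
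\[
\max\{\av{s_t},\lambda_\tau\}\,\|\Delta\|\lesssim\|J\Delta\|+\epsilon_\tau\|\Delta\| .
\]
Also $\|M_\tau''\|\lesssim\av{\|z_t\|^2}\lesssim1$ everywhere, and $e_{i-1}\le2r_i$. This proves \eqref{eq:jac}.

The three blocks of $\tau M_\tau(\theta_*)$ are martingale terms, so $\|M_\tau(\theta_*)\|\le Cr_i^2$. For an accepted step, with $\dagger$ denoting the pseudoinverse,
\[
\theta_i-\theta_*=-M_\tau'(\theta_{i-1})^\dagger\big[M_\tau(\theta_{i-1})+M_\tau'(\theta_{i-1})(\theta_*-\theta_{i-1})\big].
\]
Taylor's theorem gives $e_i\le(\|M_\tau(\theta_*)\|+Ce_{i-1}^2)/\hat\lambda_i$. Since $\hat\lambda_i\ge C_1r_i$, a large $C_1$ yields both \eqref{eq:rec} and $e_i\le r_i/2$.

If step $i-1$ was rejected, then $\av{s_t}\ge C_2r_i/2$. With $C_2=2\kappa(C_1+\kappa)$, \eqref{eq:jac} shows that step $i$ is accepted. Thus a rejected step follows an accepted one, and has $e_i=e_{i-1}\le r_{i-1}/2\le r_i$. For large $C_0$, all $\theta_i$ are therefore stabilizable. Lemma~\ref{lem:state} excludes the other causes of an abort.
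\end{proof}

Let $i(t)$ be the index with $\tau_i<t\le\tau_{i+1}$, and set
\[
D_\tau=\sum_{\tau_1<t\le\tau}\big(e_{i(t)}^2\|x_{t+1}\|^2+s_t^2\big),\qquad\Lambda=\sum_{\tau_1<t\le T}\|g_t\|^2\,y_t^\top V_t^{-1}y_t .
\]

\begin{lemma}\label{lem:D}
On $\Ev$ we have $D_\tau\lesssim\sqrt{\tau\log T}=\tau\epsilon_\tau$. Suppose that $\lambda\in(0,1]$ and $\tau_*\ge\tau_1$ are deterministic, and that on $\Ev$ we have $\lambda_\tau\ge\lambda$ for $\tau_*\le\tau\le T$. Then
\[
\E[\mathbf 1\{\Ev\}D_T]\lesssim\lambda^{-2}\log T+\sqrt{\tau_*\log T}.
\]
\end{lemma}
\begin{proof}
Epoch $i$ contributes $O(\tau_ir_i^2)=O(\sqrt{\tau_i\log T})$, which gives the first claim.

Let $i_0\ge2$ be the first index with $\tau_i\ge\tau_*$ and $r_i\le c\lambda$. Then $\tau_{i_0}\lesssim\tau_*+\lambda^{-4}\log T$, so the earlier epochs contribute at most the stated amount. For small $c$, \eqref{eq:jac} shows that every step $i\ge i_0$ is accepted, with $\hat\lambda_i\gtrsim\lambda$. Such an epoch has no probing and contributes $O(\tau_ie_i^2)$. By \eqref{eq:rec},
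\[
\tau_ie_i^2\le C\lambda^{-2}\tau_i\|M_{\tau_i}(\theta_*)\|^2+\tfrac14\tau_{i-1}e_{i-1}^2 .
\]
Stop the martingale $\tau M_\tau(\theta_*)$ just before $\sum_{t\le\tau}\|x_t\|^2$ exceeds $C\tau_i$. This does not change it on $\Ev$ up to time $\tau_i$. Orthogonality of its increments gives $\E[\mathbf 1\{\Ev\}\tau_i\|M_{\tau_i}(\theta_*)\|^2]\lesssim1$. Summing the recursion over the $O(\log T)$ epochs completes the proof.
\end{proof}

\begin{lemma}\label{lem:ons}
On $\Ev$ we have $\Lambda\lesssim\log^2T$ and, for $\|L\|\le\ell$ and $\tau_1\le\tau\le T$,
\begin{equation}\label{eq:ons}
\sum_{t\le\tau}\big(\psi_t(a_t)-\psi_t(Lh_t)\big)\lesssim\log T+\Lambda+D_\tau .
\end{equation}
Moreover, $\Reg_T\lesssim\log T+\E[\mathbf 1\{\Ev\}(\Lambda+D_T)]$.
\end{lemma}
\begin{proof}
We have $\|g_t\|^2\lesssim X_t^2\lesssim\log T$ and $y_t^\top V_t^{-1}y_t\le\log(\det V_t/\det V_{t-1})$. Hence $\Lambda\lesssim\log^2T$.

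By Lemma~\ref{lem:state}, $N=(K_*\ L)$ lies in $\mathcal K$. For $t>\tau_1$, put $\delta_t=(N_t-N)y_t=a_t-Lh_t$, and let $\mu=\alpha_0/2$. Projection does not increase the distance to $N$, so
\[
\|N_{t+1}-N\|_{V_t}^2\le\|N_t-N\|_{V_{t-1}}^2+\|\delta_t\|^2-2\mu^{-1}g_t^\top\delta_t+\mu^{-2}\|g_t\|^2y_t^\top V_t^{-1}y_t .
\]
Telescoping gives $\sum_{\tau_1<t\le\tau}(2g_t^\top\delta_t-\mu\|\delta_t\|^2)\lesssim\tau_1+\Lambda$.

Let $g_t^*=Sa_t+B_*^\top Pw_t$. By \eqref{eq:grad}, $\|g_t-g_t^*\|\lesssim e_{i(t)}\|x_{t+1}\|+s_t$. Since $S\succeq2\mu I$,
\[
\psi_t(a_t)-\psi_t(Lh_t)=2g_t^{*\top}\delta_t-\delta_t^\top S\delta_t\le2g_t^\top\delta_t-\mu\|\delta_t\|^2+\mu^{-1}\|g_t-g_t^*\|^2 .
\]
The warm-up contributes $O(\tau_1)$, and \eqref{eq:ons} follows.

Apply \eqref{eq:cost} to the algorithm and to the best benchmark $L$, whose state has bounded second moments. Independence of $\eta_t$ gives
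\[
\Reg_T\le\E\sum_{t\le T}\big(\psi_t(a_t)-\psi_t(Lh_t)+s_t^2\Tr S\big)+C .
\]
The abort rule ensures $\|z_t\|\lesssim T^2+\max_j\|w_j\|$ on every path. The sum thus has $L^2$ norm $O(T^5)$, and $\Ev^c$ contributes $O(1)$ by the Cauchy--Schwarz inequality. On $\Ev$ we use \eqref{eq:ons}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The first bound follows from Lemmas~\ref{lem:D} and~\ref{lem:ons}.

Now let $m=1$, and take $L=-c_0\gamma v^\top$ with $c_0=\min\{\ell,1/S\}$. Centering $(v^\top h_t)(B_*^\top Pw_t)$ gives a martingale term, so on $\Ev$,
\[
\av{\psi_t(Lh_t)}\le Sc_0^2\gamma^2-2c_0\gamma^2+C\epsilon_\tau\le-c_0\gamma^2+C\epsilon_\tau .
\]
Put $G=\av{a_tw_t}\in\real^n$. Since $\psi_t(a_t)\ge2a_tB_*^\top Pw_t$, inequality \eqref{eq:ons} yields
\[
2B_*^\top PG\le-c_0\gamma^2+C\big(\epsilon_\tau+\tau^{-1}\log^2T\big).
\]
Thus $\|G\|\gtrsim\gamma^2$ for $\tau\ge\tau_*:=C(\gamma^{-4}\log T+\gamma^{-2}\log^2T)$.

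For $\Delta\in\real^n$, the first component of $\av{\Phi'(w_t)\Delta a_t}$ is $\Delta G^\top+G\Delta^\top$. Its squared norm is $2\|\Delta\|^2\|G\|^2+2(\Delta^\top G)^2$. Hence $\lambda_\tau\gtrsim\gamma^2$ for $\tau\ge\tau_*$. Lemmas~\ref{lem:D} and~\ref{lem:ons} now give
\[
\Reg_T\lesssim\log^2T+\gamma^{-4}\log T+\gamma^{-1}\log^{3/2}T .
\]
The last term is at most $\gamma^{-2}\log T+\log^2T$.
\end{proof}

\section{Hints for Several Inputs}\label{sec:many}
With several inputs, a wrong value of $B$ may rotate the residuals, which leaves their Gaussian law unchanged. This is ruled out if the hints are known to point, on average, along the noise.

Call stationary hints \emph{directional} if $k=n$, $\E h=0$, and $\E[wh^\top]=\gamma I$ for an unknown $\gamma\ne0$. For such hints we append to $\Phi_t(w)$ the component
\begin{equation}\label{eq:extra}
wh_t^\top-n^{-1}(w^\top h_t)I_n .
\end{equation}
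The properties \eqref{eq:Phi} continue to hold.

\begin{theorem}\label{thm:dir}
If $B_*$ has rank $m$ and the hints are directional, then Algorithm~\ref{alg} with the component \eqref{eq:extra} has $\Reg_T\le C\log T$. Here $C$ depends also on the plant and on the law of $(w,h)$.
\end{theorem}

An example is the unit vector along $\beta w_t+E_t$, where $\beta>0$ and $E_t$ is i.i.d.\ spherically symmetric noise, independent of $w_t$. Both $\beta$ and the law of $E_t$ may be unknown. In this example $\E[w|h]=n\gamma h$ and $\|L_*\|\le\sqrt n\|F\|$, so for $\ell>\sqrt n\|F\|$ the benchmark is again optimal among all causal controllers.

We next suppose that nothing is known about the meaning of the hints. For a channel $q$, let
\[
\bar f(w)=\sum_jq_j(w)f_j\in\real^m
\]
be the mean of the optimal feedforward input given the disturbance.

\begin{definition}
A channel is \emph{informative} at $\theta_*$ if no $\Delta\in\real^{n\times m}\setminus\{0\}$ satisfies
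\begin{equation}\label{eq:div}
\dv(\varphi\,\Delta\bar f)=0
\end{equation}
in the sense of distributions. It is \emph{regular} if each $\log q_j$ is $C^2$ with bounded first and second derivatives.
\end{definition}

Let $\Reg_T^*(\delta)$ be the minimax regret over all pairs $(\theta',q')$ with $\|\theta'-\theta_*\|+\sum_j\E|q_j'(w)-q_j(w)|\le\delta$.

\begin{theorem}\label{thm:dich}
\begin{enumerate}
\item If $q$ is informative at $\theta_*$, then Algorithm~\ref{alg} has $\Reg_T=O(\log T)$, uniformly in a neighbourhood of $(\theta_*,q)$.
\item Let $\theta_*$ be interior to $\Theta$, $A_*$ invertible, and $q$ regular. For each small $\delta>0$ there are $c,C>0$, depending also on $\theta_*,q,\delta$, such that for large $T$,
\[
\begin{cases}c\log T\le\Reg_T^*(\delta)\le C\log T&\text{if $q$ is informative,}\\ c\sqrt T\le\Reg_T^*(\delta)\le C\sqrt{T\log T}&\text{otherwise.}\end{cases}
\]
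\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item For $m=1$, a channel is informative if and only if it lowers the optimal average cost.
\item No channel with $k\le m$ symbols is informative.
\item If $k\ge m+1$ and $B_*$ has rank $m$, informative channels form an open dense set in the $L^1(\varphi)$ topology. This set contains every deterministic quantizer whose cells have nonempty interiors and whose vectors $f_j$ span $\real^m$.
\item If in addition $m\ge2$, some regular channels are not informative although their vectors $f_j$ span $\real^m$.
\end{enumerate}
\end{corollary}

The last statement shows that an optimal policy which excites every input direction does not by itself give logarithmic regret. Both upper bounds rest on the next lemma.

\begin{lemma}\label{lem:stat}
Suppose that the hints are stationary and $\lambda:=\min_{\|\Delta\|=1}\|\E[\Phi_t'(w_t)\Delta L_*h_t]\|>0$. Then $\Reg_T\le C\log T$, where $C$ depends also on positive lower bounds for $\lambda$ and $\sigma_{\min}(\Sigma)$.
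\end{lemma}
\begin{proof}
We work on $\Ev$, and let constants depend on these two bounds. We first improve the bound on $\Lambda$. The sum of $h_t\zeta_{t-1}^\top=(h_t-\E h)\zeta_{t-1}^\top+(\E h)\zeta_{t-1}^\top$ consists of two martingale terms. The sum of $h_th_t^\top-\Sigma$ is another. For a unit vector $v=(v_1,v_2)\in\real^{n+k}$, put $Y=\av{(v^\top y_t)^2}^{1/2}$. Statement 2 of Lemma~\ref{lem:state} with the Cauchy--Schwarz inequality, and then the triangle inequality, give
\[
Y\ge c\|v_1\|-C\epsilon_\tau,\qquad Y\ge c\|v_2\|-C\|v_1\|-C\sqrt{\epsilon_\tau}.
\]
Hence $V_\tau\succeq c\tau I$ for $\tau\ge C\log T$. For such $\tau$, the times in $(\tau,2\tau]$ contribute at most
\[
C\tau^{-1}\sum_{t\le\min\{2\tau,T\}}X_t^4\lesssim1+\tau^{-1}\log^2T
\]
to $\Lambda$. The earlier times contribute $O(\log T)$, because $y_t^\top V_t^{-1}y_t\le1$. Summing over dyadic blocks gives $\Lambda\lesssim\log T$.

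Next let $\delta_t=a_t-L_*h_t=(K_t-K_*)x_t+(L_t-L_*)h_t$. Then
\[
\psi_t(a_t)-\psi_t(L_*h_t)=\delta_t^\top S\delta_t+2\delta_t^\top(SL_*h_t+B_*^\top Pw_t).
\]
By Definition~\ref{def:stat}, the last bracket has mean zero and is uncorrelated with $h_t$. The second summand therefore gives a martingale term, and \eqref{eq:ons} yields $\av{\|\delta_t\|^2}\lesssim\epsilon_\tau$. Centering $\Phi_t'(w_t)\otimes L_*h_t$ gives one more martingale term. By the Cauchy--Schwarz inequality, $\lambda_\tau\ge\lambda-C\sqrt{\epsilon_\tau}\ge\lambda/2$ for $\tau\ge C\log T$. Lemmas~\ref{lem:D} and~\ref{lem:ons} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
Here $L_*=\gamma F\Sigma^{-1}$. Suppose that $\E[\Phi_t'(w_t)\Delta L_*h_t]=0$. The component \eqref{eq:extra} says that $\Delta L_*\Sigma=\gamma\Delta F$ is a multiple of the identity, say $\Delta F=\beta I$. The quadratic component then equals $2\beta\gamma^2\Sigma^{-1}$, so $\beta=0$. Since $F$ has rank $m$, we get $\Delta=0$. Thus $\lambda>0$ and Lemma~\ref{lem:stat} applies.
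\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:dich}]
Since $\E[L_*h]=0$, the second component of $\E[\Phi'(w)\Delta L_*h]$ is
\begin{equation}\label{eq:four}
\xi\mapsto\mathrm i\,\xi^\top\Delta\int e^{\mathrm i\xi^\top w}\bar f(w)\varphi(w)\,dw .
\end{equation}
Up to sign, this is the Fourier transform of $\dv(\varphi\Delta\bar f)$. An informative channel therefore has $\lambda>0$. The quantities $\lambda$, $L_*$ and $\Sigma=\mathrm{diag}(\pi_j)$ are continuous in $(\theta_*,q)$, so Lemma~\ref{lem:stat} proves statement 1. The bound $\sqrt{T\log T}$ is in Theorem~\ref{thm:one}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
1. Let $f=L_*h$. The channel lowers the optimal cost by $S\,\E f^2$. If $f=0$, then \eqref{eq:div} holds for every $\Delta$. Conversely, suppose that \eqref{eq:four} vanishes for some $\Delta\ne0$. The scalar integral in it then vanishes off a hyperplane, so $\bar f=0$. Hence $\E f^2=F\,\E[wf]=F\,\E[w\bar f(w)]=0$.

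2. As $\sum_j\pi_jf_j=0$, the $f_j$ span a proper subspace of $\real^m$. Take any $\Delta\ne0$ that vanishes on it.

3. In the interior of cell $j$ of a quantizer, \eqref{eq:div} reads $w^\top\Delta f_j=0$. This forces $\Delta f_j=0$ for each $j$, and thus $\Delta=0$. Such a quantizer $q^\circ$ exists: take as $m$ of its cells small balls around points whose images under $F$ form a basis. Openness follows from continuity of the linear map sending $\Delta$ to \eqref{eq:four}. Along $(1-s)q+sq^\circ$, the Gram determinant of this map is a rational function of $s$ that is nonzero at $s=1$. It has finitely many zeros, which proves density.

4. Choose $b_j\in\real^n$ with $\sum_jb_j=0$ such that the $Fb_j$ span $\real^m$. For small $\beta>0$, the channel $q_j(w)=1/k+\beta\,b_j^\top w\,e^{-\|w\|^2}$ is regular. It has $f_j=\beta'Fb_j$ with $\beta'>0$. Thus $\bar f(w)=e^{-\|w\|^2}Gw$, where $G=\beta\beta'F\sum_jb_jb_j^\top$ has rank $m$. Let $\Delta=G^\top\Omega$ with $\Omega\ne0$ skew-symmetric. Then $\varphi\Delta\bar f$ is a radial function times the skew-symmetric linear field $G^\top\Omega Gw$, and so it has zero divergence.
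\end{proof}

\section{Lower Bounds}\label{sec:low}
In this section the hints come from a regular channel, $\theta_*$ is interior to $\Theta$, and $A_*$ is invertible. Constants may depend also on $\theta_*$ and on the bounds for the derivatives of $\log q_j$. Policies may be randomized, and those of infinite expected cost can be ignored. Put
\[
v_t=u_t-K_*x_t-L_*h_t,\qquad\mathcal L_\tau=\sum_{t\le\tau}\E\|v_t\|^2 .
\]

\begin{lemma}\label{lem:loss}
Every policy has $\Reg_T\ge c\,\mathcal L_{T-1}-C$.
\end{lemma}
\begin{proof}
Let $J_q=\Tr P-\sum_j\pi_jf_j^\top Sf_j\le\nu$ and $U_\tau=\E\sum_{t\le\tau}c_t-\tau J_q$. Completing the square in \eqref{eq:cost} gives
\[
U_\tau=\sum_{t\le\tau}\E\,v_t^\top Sv_t-\E\,x_{\tau+1}^\top Px_{\tau+1}.
\]
The benchmark $L_*$ has $U_T\le0$, so every policy has $\Reg_T\ge U_T$. Choose $\kappa\ge1$ with $P\preceq\kappa Q$. The terminal term is at most $\kappa\E c_{\tau+1}\le\kappa(U_{\tau+1}-U_\tau+\nu)$. Therefore
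\[
U_{\tau+1}\ge(1-1/\kappa)U_\tau+\alpha_0\mathcal L_\tau/\kappa-\nu .
\]
Induction from $U_0=0$ gives $U_\tau\ge-\kappa\nu$ for all $\tau$. The case $\tau=T-1$ then gives the claim.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\|\Delta\|=1$ and $\chi^2=\int\big(\dv(\varphi\Delta\bar f)\big)^2/\varphi$. For large $T$ there are a plant $\theta'$ and a regular channel $q'$ with
\begin{equation}\label{eq:close}
\|\theta'-\theta_*\|\lesssim T^{-1/4},\qquad|q_j'(w)-q_j(w)|\lesssim T^{-1/4}(1+\|w\|),
\end{equation}
such that every policy has $\Reg_T\ge c\min\{\chi^{-2},\sqrt T\}-C$ under $(\theta_*,q)$ or under $(\theta',q')$.
\end{lemma}
\begin{proof}
Let $d=c_1\min\{T^{-1/4},T^{-1/2}\chi^{-1}\}$ with $c_1$ small, and let $p_j=\varphi q_j$. Define
\begin{gather*}
\theta'=(A'\ B')=(A_*-d\Delta K_*\ \ B_*+d\Delta),\\
\tilde p_j(w)=p_j(w+d\Delta f_j),\qquad\tilde p=\textstyle\sum_j\tilde p_j,\qquad q_j'=\tilde p_j/\tilde p .
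\end{gather*}
The vector $q'(w)$ is the softmax of the numbers $\log q_j(w+d\Delta f_j)-d\,w^\top\Delta f_j-d^2\|\Delta f_j\|^2/2$. Hence $q'$ is regular and \eqref{eq:close} holds.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the observations up to $x_T$ under $(\theta_*,q)$ and $(\theta',q')$. We compare both with an intermediate law $\tilde{\mathbb P}$, for which the plant is $\theta'$, the channel is $q'$, and the noise has density $\tilde p$.

\emph{Step 1: the laws are close.} We have $\theta'z_t-\theta_*z_t=d\Delta(L_*h_t+v_t)$. With $w_t=x_{t+1}-\theta_*z_t$, a round with symbol $j$ thus has likelihood $p_j(w_t)$ under $\mathbb P$ and $p_j(w_t-d\Delta v_t)$ under $\tilde{\mathbb P}$. Under $\mathbb P$, given the past and the symbol, $v_t$ is independent of $w_t$, and $\nabla\log p_j(w_t)$ has mean zero. The Hessian of $\log p_j$ is bounded, so
\[
\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\lesssim d^2\mathcal L_{T-1}.
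\]
Next, $\|\nabla^2p_j(w)\|\lesssim(1+\|w\|^2)\varphi(w)$, and Taylor's theorem gives
\[
\big|\tilde p-\varphi-d\,\dv(\varphi\Delta\bar f)\big|(w)\lesssim d^2(1+\|w\|^2)e^{\|w\|}\varphi(w).
\]
The laws $\tilde{\mathbb P}$ and $\mathbb P'$ differ only in the noise density. By data processing,
\[
\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P')\le T\int(\tilde p-\varphi)^2/\varphi\lesssim T(d^2\chi^2+d^4).
\]
If $\mathcal L_{T-1}\ge Td^2$, Lemma~\ref{lem:loss} proves the claim. Otherwise both divergences are $O(c_1^2)$. For small $c_1$, Pinsker's inequality then gives $\mathrm{TV}(\mathbb P,\mathbb P')\le1/4$.

\emph{Step 2: the optimal gains differ.} Let $K'=\mathrm{dare}(\theta')$, and let $P_K$ be the cost matrix of a gain $K$ on the plant $\theta'$. The map $K\mapsto RK+B'^\top P_K(A'+B'K)$ vanishes at $K'$. It is Lipschitz near $K_*$, uniformly for small $d$. At $K_*$ the closed loop is $A_c$ and the cost matrix is $P$, so the map equals $d\Delta^\top PA_c$. The matrix $A_c$ is invertible because $A_*=(I+B_*R^{-1}B_*^\top P)A_c$. Since $K'\to K_*$ as $d\to0$, it follows that $\|K'-K_*\|\gtrsim d$.

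\emph{Step 3: no input suits both instances.} Let $v_t'=u_t-K'x_t-L'h_t$ be the deviation for $(\theta',q')$. Then
\[
v_t-v_t'=(K'-K_*)x_t+(L'-L_*)h_t .
\]
Fix $2\le t<T$ and work under $\mathbb P$. Condition on $\F_{t-1}$, on $h_t$ and on the randomization of the policy. Then $w_{t-1}$ is standard Gaussian, and $x_t-w_{t-1}$ takes at most $k$ values. Project on the top left singular vector of $K'-K_*$ and take a union bound over these values. For a small constant $c_2$, this gives $\mathbb P(\|v_t-v_t'\|<2c_2d)\le1/4$. Consequently,
\[
\mathbb P(\|v_t\|\ge c_2d)+\mathbb P'(\|v_t'\|\ge c_2d)\ge\tfrac34-\mathrm{TV}(\mathbb P,\mathbb P')\ge\tfrac12 .
\]
Summing over $t$, one of the two instances has $\mathcal L_{T-1}\gtrsim Td^2$. Apply Lemma~\ref{lem:loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $b=PB_*/\|PB_*\|$ and $\beta=C_3\max\{\gamma,T^{-1/8}\}$, and take
\[
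q_{1,2}(w)=\tfrac12\big(1\pm\beta\tanh(b^\top w)\big).
\]
For $\beta\le1/2$ these channels are uniformly regular, and $f_1=-f_2=O(\beta)$. Hence $\bar f(w)=f_1\beta\tanh(b^\top w)$ and $\chi\lesssim\beta^2$ for every unit $\Delta$.

With $v=(1,-1)^\top/\sqrt2$, the correlation $\E[(v^\top h)(B_*^\top Pw)]$ is a fixed positive multiple of $\beta$. By \eqref{eq:close}, passing to $(\theta',q')$ changes it, and changes $L_*$, by $O(T^{-1/4})=o(\beta)$. For large $C_3$, both instances therefore have $\gamma$-correlated hints. For small $\gamma_0$ and large $T_0$, we have $\beta\le1/2$, and both satisfy $\|L_*\|<\ell$. Lemma~\ref{lem:two} gives the result.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:dich}]
If $q$ is not informative, apply Lemma~\ref{lem:two} with $\chi=0$.

If $q$ is informative, then $k\ge2$ and $F\ne0$. Choose a smooth, odd, compactly supported function $\omega$ with $F\,\E[w\,\omega(w)]\ne0$. Keep the plant fixed, and let
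\[
q^s=(q_1+s\omega,\ q_2-s\omega,\ q_3,\dots,q_k),\qquad0\le s\le2s_0 .
\]
For small $s_0$, these are regular channels in the $\delta$-neighbourhood, with the same $\pi_j$. The vector $f_1$ is a nonconstant affine function of $s$. The divergence between the laws of one pair $(w,h)$ at $s$ and $s'$ is $O((s-s')^2)$.

Take $s\le s_0$ and $s'=s+c/\sqrt t$, with $c\le s_0$ small. The two laws of the history up to $u_t$ are then within $\pi_1/2$ in total variation. Symbol 1 occurs at time $t$ with probability $\pi_1$, and on this event the two deviations $v_t^s$ and $v_t^{s'}$ differ by at least a constant times $t^{-1/2}$. Hence
\[
\E_s\|v_t^s\|^2+\E_{s'}\|v_t^{s'}\|^2\gtrsim1/t .
\]
Integrating over $s\in[0,s_0]$ and summing over $t<T$ shows that some $q^s$ has $\mathcal L_{T-1}\gtrsim\log T$. Lemma~\ref{lem:loss} completes the proof.
\end{proof}

\begin{remark}\label{rem}\normalfont
Suppose that the noise law is unknown as well as the channel. The intermediate model $\tilde{\mathbb P}$, whose noise is i.i.d.\ with mean zero, is then itself an admissible alternative. The second divergence in Step 1 is no longer needed, and we may take $d=c_1T^{-1/4}$ whatever the value of $\chi$. The same proof gives regret $\Omega(\sqrt T)$ for every regular channel. Thus neither a known noise law alone~\cite{SF} nor hints of unknown meaning alone permit logarithmic regret, while the two together do.
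\end{remark}

\appendix
\section{Martingale Concentration}
The following bound uses the hyperbolic cosine argument of~\cite{Pin}.

\begin{lemma}\label{lem:conc}
Let $d_t$ be $\F_{t+1}$-measurable with values in a separable real Hilbert space, and let $\E[d_t|\F_t]=0$. Assume either that $\|d_t\|\le b_t(1+\|w_t\|)$ for all $t$, with $\F_t$-measurable $b_t$, or that $\|d_t\|\le1+\|w_t\|^2$ for all $t$, in which case put $b_t=1$. With probability at least $1-T^{-10}$, for all $16\log T\le\tau\le T$,
\[
\Big\|\sum_{t\le\tau}d_t\Big\|\le C\epsilon_\tau\Big(\tau+\sum_{t\le\tau}b_t^2\Big),
\]
where $C$ depends only on $n$.
\end{lemma}
\begin{proof}
The Hessian of $u\mapsto\cosh\|u\|$ is at most $\cosh\|u\|$ times the identity, and $\cosh\|u+v\|\le e^{\|v\|}\cosh\|u\|$. For fixed $u$ and centered random $v$, Taylor's formula with integral remainder therefore gives
\[
\E\cosh\|u+v\|\le\cosh\|u\|\cdot\E\big[e^{\|v\|}-\|v\|\big].
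\]
For $Y=1+\|w\|$, we have $\E[e^{aY}-aY]\le e^{\kappa a^2}$ for all $a\ge0$. This follows from Taylor expansion when $a\le1$, and from the Gaussian tail when $a\ge1$. For $Y=1+\|w\|^2$, the same bound holds when $a\le1/4$.

Fix $\tau$ and let $\epsilon=\epsilon_\tau\le1/4$. Then
\[
\cosh\Big(\epsilon\Big\|\sum_{j\le t}d_j\Big\|\Big)\exp\Big(-\kappa\epsilon^2\sum_{j\le t}b_j^2\Big)
\]
is a nonnegative supermartingale starting at $1$. By Markov's inequality, its value at $t=\tau$ exceeds $T^{11}$ with probability at most $T^{-11}$. Take logarithms, use $\log T=\tau\epsilon^2$, and apply a union bound over $\tau$.
\end{proof}

\end{document}
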